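# The cost of estimating sensitivity for differentially private join queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual sensitivity calibrates nearly optimal noise for a private join count, but it can cost more to compute than the count itself. Zhang, Liu and Yin proposed estimating it instead. We ask how much time estimation can save, and answer in terms of a query parameter $\kappa$, the boundary width. For every self-join-free join with $\kappa>1$, an estimator built from monotone operations needs $N^{\kappa-O(\sqrt\eta)}$ operations to come within a factor $N^\eta$ on $N$ tuples. This bound is unconditional, and it allows randomness and offline synopses. When all residual queries are acyclic, $O(N^\kappa)$ operations give the exact value, so subpolynomial error does not lower the exponent. We also characterize the queries that have near-linear monotone estimators. Reductions extend the hardness, conditionally, to arbitrary estimators and to all accurate unbiased private mechanisms.

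## 1. Introduction

A private join count is usually released with noise proportional to a smooth upper bound on its local sensitivity. Elastic sensitivity (ES) [3] is cheap but loose. Residual sensitivity (RS) [4] is within a constant factor of the best such bound, but it requires many group-by queries. Zhang, Liu and Yin [1] replace these queries by sampling and by sketches, and report good accuracy at lower cost. Their proposal raises a question: for which joins is estimating the sensitivity cheaper than computing it?

**Example 1.** The running example of [1] is a chain of three relations, whose RS can be computed in near-linear time. Consider a chain of four:
$$R_1(A_0,A_1)\Join R_2(A_1,A_2)\Join R_3(A_2,A_3)\Join R_4(A_3,A_4).$$
The count still takes near-linear time. However, one insertion into $R_1$ and one into $R_4$ can raise it by the number of $A_2$-values linking any chosen values of $A_1$ and $A_3$. RS must therefore reflect the largest intersection between two families of sets.

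One pass per value of $A_1$ finds this intersection with $O(N^2)$ operations. Merging the values of $A_1$ into groups of $g$ gives a factor-$g$ estimate with $O(N^2/g)$ operations. This saves a polynomial factor only by making a polynomial error.

We show that the exchange of polynomial error for polynomial savings is forced, and we identify the exponent in general. Our contributions are as follows.

- **Algorithms.** If all residual queries are acyclic, RS can be computed with $O(N^\kappa)$ monotone operations (Theorem 1). For every join of binary relations, a constant-factor smooth bound takes time $N^{\omega\kappa/2+o(1)}$, where $\omega$ is the matrix multiplication exponent (Theorem 2).
- **An unconditional lower bound.** If $\kappa>1$, monotone estimators with ratio $N^\eta$ need $N^{\kappa-O(\sqrt\eta)}$ operations, even after polynomial offline work on each relation (Theorem 3). This is the main result.
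- **General algorithms.** An estimator that beats exponent $\kappa$ gives a faster algorithm for orthogonal vectors (Theorem 4). Every accurate unbiased private mechanism yields an estimator, so it faces the same barrier (Theorem 5).
- **A dichotomy.** A structural condition decides which queries have near-linear estimators. The dichotomy is unconditional for monotone estimators and conditional for general ones (Theorem 6).

Section 2 discusses earlier work and Section 3 gives definitions. Section 4 proves the results, Section 5 applies them to common queries, and Section 6 concludes.

## 2. Related Works

Smooth sensitivity is due to Nissim, Raskhodnikova and Smith [2]. Dong and Yi [4,5] showed that RS approximates it within a constant factor. They compute RS in time $O(N^w)$, where $w$ is a width of the residual queries. Tao et al. [6] proved that local sensitivity is NP-hard when the query is part of the input. Approximate sensitivities appear in [1] and, for subgraph counts, in [7]. Truncation mechanisms such as R2T [8] avoid smooth bounds by accepting bias, and Kamath et al. [9] study the statistical cost of unbiasedness. We know of no earlier superlinear lower bound for estimating the sensitivity of a fixed join.

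Boundary width adapts the quantified star size of Durand and Mengel [10] and the incompatibility number of Bringmann, Carmeli and Mengel [11]. The idea of embedding a star through a fractional packing comes from [11]. We also use Yannakakis's algorithm [12], Brault-Baron's description of cyclic queries [13], and Dorn's use of matrix products in dynamic programming [14].

Approximate maximum intersection was studied under the Strong Exponential Time Hypothesis (SETH) in [15–18]. SETH and the hyperclique hypothesis have recently been reported refuted (see [19]), and we assume neither.

Our main proof uses Razborov's approximation method [20,21], Pudlák's extension of it to real gates [22], and Rossman's robust sunflowers [23]. The nearest monotone lower bounds concern approximate clique [24], exact orthogonal vectors [25], and semiring circuits for exact query evaluation [26]. Here we need a polynomial gap and the sharp exponent together, for any number of lists and for randomized real circuits.

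## 3. Preliminaries

Fix a query $q=\mathrm{Count}(R_1(\mathbf x_1)\Join\dots\Join R_n(\mathbf x_n))$. The relations are distinct and all private, and the domains are infinite. The query and the parameters $\epsilon$ and $0<\beta\le1$ are constants. Logarithms are binary, and $\tilde O$ hides logarithmic factors.

A join is *acyclic* if it has a *join tree*: a tree on its relations in which the relations containing any given attribute form a subtree.

| Notation | Meaning |
|---|---|
| $N$ | Number of tuples |
| $D$, $W_D$ | A nonempty subset of $[n]$, and $\bigcup_{i\in D}\mathbf x_i$ |
| $t_D$, $\Delta$ | Maximum boundary after removing $D$, and $\max_D t_D$ |
| $C$, $\partial C$, $h_C$ | A region, its boundary, and its table of counts |
| $\kappa$ | Boundary width |

### 3.1. Differential Privacy

Two databases are neighbors if they differ by one insertion or deletion. A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if
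$$\Pr[\mathcal A(I)\in S]\le e^\epsilon\Pr[\mathcal A(I')\in S]+\delta$$
for all neighbors $I,I'$ and all events $S$. It is *unbiased* if $\mathbb E\,\mathcal A(I)=q(I)$ for all $I$.

### 3.2. Sensitivity

The local sensitivity $LS(I)$ is the largest change in $q$ between $I$ and a neighbor. An upper bound on $LS$ is *$\beta$-smooth* if its values on neighbors differ by a factor of at most $e^\beta$. The least such bound is the smooth sensitivity $SS$.

Let $S$ be an $(\epsilon/10)$-smooth upper bound. Adding $10S(I)/\epsilon$ times a variable with density proportional to $1/(1+z^4)$ gives an unbiased $\epsilon$-DP mechanism. Its root mean square error is $O(S(I))$ [2,5].

For nonempty $D\subseteq[n]$, consider an assignment to $W_D$ and count its extensions to all attributes that satisfy the relations outside $D$. Let $t_D(I)$ be the largest such count. This is the maximum boundary $T_{[n]\setminus D}(I)$ of [1,4]. Put $\Delta=\max_Dt_D$, and note that $\Delta\ge t_{[n]}=1$. Residual sensitivity is
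$$RS=\max_{s\in\mathbb N^n}\ \max_{i}\ e^{-\beta\|s\|_1}\sum_{D\ni i}t_D\prod_{j\in D\setminus\{i\}}s_j .$$
By [4], $LS=\max_it_{\{i\}}$ and $SS\le RS$.

Let $\bar D=\{i:\mathbf x_i\subseteq W_D\}$, and call $D$ *closed* if $D=\bar D$. Passing to $\bar D$ only removes constraints, so $t_D\le t_{\bar D}$.

**Lemma 1.** *The function $V=\sum_{D\ne\emptyset}\beta^{1-|D|}t_{\bar D}$ is a $\beta$-smooth upper bound on $LS$. Each of $V$, $SS$ and $RS$ is $\Theta(\Delta)$. Some database $J$ within distance $n$ of $I$ has $|q(J)-q(I)|\ge\Delta(I)/2$.*

*Proof.* An insertion into $R_i$ leaves $t_{\bar D}$ unchanged if $i\in\bar D$. Otherwise it raises $t_{\bar D}$ by at most $t_{\overline{D\cup\{i\}}}$, because every new extension agrees with the new tuple. So $V$ rises by at most $\beta V$.

The definitions give $LS\le\Delta\le V=O(\Delta)$ and $RS\le\Delta\max_ke^{-\beta k}(1+k)^{n-1}$.

Let $D$ and an assignment $a$ attain $\Delta(I)$. For each $i\in D$, insert the tuple $a[\mathbf x_i]$ if it is absent. Deleting one of these $|D|$ tuples now lowers $q$ by at least $\Delta(I)$. Both databases are within distance $n$ of $I$. This gives $J$, and it gives $SS(I)\ge e^{-\beta n}\Delta(I)$. ∎

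Up to constant factors, estimating any of these sensitivities is therefore the same as estimating $\Delta$.

### 3.3. Estimators

**Definition 1 (Estimator).** An *$\alpha$-estimator* outputs a number in $[\Delta(I),\alpha\Delta(I)]$ with probability at least $2/3$, for each input $I$.

**Definition 2 (Monotone estimator).** A *template* is a database $U$ of $N$ candidate tuples. An input $I\subseteq U$ is given by $N$ presence bits. A *monotone circuit* has these bits and real constants as inputs, and its gates are arbitrary nondecreasing functions of two real arguments.

A *monotone estimator* is an estimator given by a distribution over such circuits. A gate is *online* if it has paths from bits of at least two relations. Gate counts are maxima over the distribution.

Sums, products of nonnegative numbers, maxima, minima and thresholds are all allowed. The model includes ES, RS evaluated by variable elimination, Bernoulli and hash sampling, and Count-Min sketches. It excludes the signed sketches and adaptive walks of [1]. Section 4.3 covers those.

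## 4. The Cost of Sensitivity Estimation for Join Queries

Call two attributes *adjacent* if they share a relation. The *regions* of $D$ are the connected components of the attributes outside $W_D$.

For a region $C$, let $E(C)$ be the set of relations meeting $C$. Let $\partial C\subseteq W_D$ be the set of their attributes outside $C$. For an assignment $a$ to $\partial C$, let $h_C(a)$ count the extensions of $a$ to $C$ that satisfy $E(C)$. For closed $D$,
$$t_D=\max_a\prod_{C}h_C(a[\partial C]),\tag{1}$$
where $C$ ranges over the regions of $D$. For other $D$, the product also contains the indicators of the relations in $\bar D\setminus D$.

**Definition 3 (Boundary width).** Give nonnegative weights to the relations in $E(C)$ so that each attribute of $\partial C$ lies in relations of total weight at least 1. Let $\rho(C)$ be the least possible sum of weights. The *boundary width* is $\kappa=\max(1,\max_C\rho(C))$, where $C$ ranges over all regions of all nonempty $D$.

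### 4.1. Algorithms

**Theorem 1.** *If the join of the relations outside $D$ is acyclic, then $t_D$ can be computed in time $\tilde O(N^\kappa)$. On every template it has a monotone circuit of size $O(N^\kappa)$. If this acyclicity holds for all $D$, the same bounds hold for $RS$.*

*Proof.* Fix a join tree and a region $C$. Since $C$ is connected, $E(C)$ is a subtree. Each attribute of $\partial C$ occupies a subtree of $E(C)$. For subtrees of a tree, the least number of nodes meeting all of them equals the largest number of pairwise disjoint ones. Hence some relations $e_1,\dots,e_k\in E(C)$, with $1\le k\le\kappa$, cover $\partial C$.

Enumerate the at most $N^{k-1}$ consistent choices of tuples from the projections of $e_2,\dots,e_k$ onto $\partial C$. For each choice, filter $E(C)$ by these values and make one bottom-up counting pass rooted at $e_1$. Then group the root counts by their boundary values. This produces $h_C$, which has at most $N^k$ nonzero entries.

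Contract each subtree $E(C)$ to a single node with attributes $\partial C$ and table $h_C$. The result is again a join tree, so one max-product pass gives $t_D$.

To obtain the circuit, run these passes on the template with the presence bits as weights. Finally, since $RS=\Theta(\Delta)$, only a constant number of vectors $s$ matter in the formula for $RS$. ∎

The next theorem allows cyclic residual queries.

**Theorem 2.** *Suppose every relation has at most two attributes. For each fixed $\theta>0$, a value in $[V,(1+\theta)V]$ can be computed deterministically in time $N^{\omega\kappa/2+o(1)}$.*

*Proof.* For a nonempty connected attribute set $Z$, let $B(Z)$ consist of the attributes that occur both in a relation meeting $Z$ and in a relation avoiding $Z$. We claim that
$$|B(Z)|\le\kappa.\tag{2}$$
If $B(Z)\ne\emptyset$, let $D$ consist of the relations avoiding $Z$. The region $C\supseteq Z$ has $B(Z)\subseteq\partial C$. Each relation of $E(C)$ covers at most one boundary attribute, so $\rho(C)=|\partial C|$. This proves (2).

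We evaluate (1) for each closed $D$ in two steps.

**First step: the tables.** Grow a connected set $Z\subseteq C$. Maintain an array, indexed by values of $B(Z)$, that counts the solutions of the relations meeting $Z$. To start, choose $z\in C$, put $B(\emptyset)=\{z\}$, and use the all-ones array.

To pass to $Z'=Z\cup\{z\}$ with $z\in B(Z)\cap C$, consider the relations that contain $z$ and avoid $Z$.

1. Multiply in those whose attributes all lie in $B(Z)$.
2. If the second attribute $y$ of such a relation lies outside $B(Z)\cup B(Z')$, then $y$ occurs only with $z$. Sum over $y$ and multiply in the resulting function of $z$.
3. Sum out $B(Z)\setminus(B(Z')\cup\{z\})$.
4. The remaining relations join $z$ to $B(Z')\setminus B(Z)$. If there are none, sum out $z$. Otherwise enumerate the tuples of one of them, together with all values of the other $|B(Z')|-1$ attributes. Check the other remaining relations and accumulate.

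By (2), each operation costs $\tilde O(N^\kappa)$. Once $B(Z)\cap C=\emptyset$, the connectivity of $C$ implies that every relation of $E(C)$ meets $Z$. The array is then $h_C$.

**Second step: the maximum.** Treat the connected parts of the hypergraph $\{\partial C\}$ separately, and absorb one-attribute tables into other tables. We may then assume that every $|\partial C|\ge2$.

Let $F$ be the set of attributes in the boundaries of both a processed and an unprocessed region. Choose any boundary attribute $w$ and process its adjacent regions one at a time. Choose the next $w$ from $F$ and repeat.

The chosen attributes and the processed regions form a connected set $Z$. Every member of $F$ other than the current $w$ lies in $B(Z)$. If $w\in F$, some unprocessed region joins $w$ to another boundary attribute, which is outside $Z$. The first interior vertex of such a path lies in $B(Z)\setminus F$. So $|F|\le\kappa$ throughout.

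Keep an array on $F$ of the best partial products. When $C$ is processed and $F$ becomes $F'$, first maximize $h_C$ over $\partial C\setminus(F\cup F')$. Each remaining attribute lies in at least two of $F,\partial C,F'$. The update is therefore a batch of $N^s$ max-times matrix products of shape $N^a\times N^b\times N^c$, where
$$s+a+b,\quad s+b+c,\quad s+a+c\ \le\ \kappa.$$
Round the nonzero entries up to powers of $1+\theta'$, for a small constant $\theta'$. Each product becomes $O(\log^2N)$ Boolean products. Put $\mu=\min(a,b,c)\le\kappa/2$. Splitting into square blocks gives the exponent
$$s+a+b+c-(3-\omega)\mu\le\kappa+(\omega-2)\mu\le\omega\kappa/2 .$$
There are constantly many roundings, so a small enough $\theta'$ gives the stated accuracy. ∎

Both theorems give private mechanisms. If $1+\theta\le e^\beta$, the output of Theorem 2 is $2\beta$-smooth. The count $q(I)$ is obtained from the tables for $D=\{1\}$ by one pass over $R_1$.

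### 4.2. Lower Bound for Monotone Estimators

#### 4.2.1. Encoding set systems as databases

A reduction must control every $t_D$ at once, since any one of them could hide the quantity being encoded. The following lemma gives that control.

**Lemma 2.** *Let $D$ be closed, with $\nu\ge1$ regions. Suppose that the relations in $D$ are empty, and that each tuple has one common value on all its attributes outside $W_D$. If every $h_C\le M$, where $M\ge1$, then $t_D\le\Delta\le\max(t_D,M^{\nu-1})$.*

*Proof.* If $D'\not\supseteq D$, then $t_{D'}=0$. Let $D'\supsetneq D$ and fix values on $W_{D'}$. The number of extensions factors over the regions of $D$.

A region that avoids $W_{D'}$ contributes at most $M$. In a region that meets $W_{D'}$, each unfixed attribute is connected to a fixed one through relations outside $D'$. These relations force equal values, so the region contributes at most 1. Since $D$ is closed, at least one region meets $W_{D'}$. ∎

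A *$(K,r)$-packing* consists of a region $C$ and integers $k_x\ge0$, for $x\in\partial C$. Their total is $K$, and their sum within any relation of $E(C)$ is at most $r$. If $\kappa>1$, linear programming duality gives a packing with $K/r=\kappa$.

Take $K$ disjoint lists of $L$ items each, and a universe $\Omega$. A *set system* $G$ is a set of pairs $(u,z)$, where $u$ is an item and $z\in\Omega$. A *transversal* contains one item from each list. Define
$$\mathrm{val}(G)=\max_{\text{transversals }a}\ |\{z: a\times\{z\}\subseteq G\}|.$$

**Lemma 3.** *Given a $(K,r)$-packing, each set system $G$ has a database $I(G)$ with $\Delta(I(G))=\max(1,\mathrm{val}(G))$. All these databases lie in one template of at most $nL^r|\Omega|$ tuples. Each presence bit is a conjunction of at most $r$ bits of $G$, and each relation depends on at most $r$ lists.*

*Proof.* The set $D=[n]\setminus E(C)$ is closed, and $C$ is its only region. Leave the relations in $D$ empty.

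Give each $x\in\partial C$ its own $k_x$ lists. A value of $x$ is a choice of one item from each of these lists. A relation of $E(C)$ contains the tuple with given boundary values, and with value $z$ on all its attributes in $C$, exactly when $(u,z)\in G$ for every item $u$ in those boundary values.

Since $C$ is connected, $t_D=\mathrm{val}(G)$. Apply Lemma 2 with $\nu=1$. ∎

#### 4.2.2. Approximating a monotone circuit

The next lemma is a form of Rossman's sunflower lemma [23]. We include the standard spreadness proof. A *$p$-random set* contains each element independently with probability $p$.

**Lemma 4.** *Let $\ell,\tau\ge1$ be integers and let $R\ge2\ell\tau/p$. Any family of more than $R^\ell$ sets of size $\ell$ has a subfamily $\mathcal F$ whose intersection $T$ has fewer than $\ell$ elements and has the following property. For a $p$-random set $G$, the set $G\cup T$ contains a member of $\mathcal F$ with probability at least $1-2^{-\tau}$.*

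*Proof.* Choose a maximal set $T$ that is contained in more than $R^{\ell-|T|}$ members, and let $\mathcal F$ consist of those members. Then $|T|<\ell$. By maximality, a nonempty set $A$ disjoint from $T$ lies in at most a fraction $R^{-|A|}$ of $\mathcal F$. In particular, $T=\bigcap\mathcal F$.

Let $X$ count the members of $\mathcal F$ contained in the union of $T$ and a $(p/\tau)$-random set. Grouping pairs of members by their intersection gives
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\Big(1+\frac{\tau}{pR}\Big)^{\ell}\le2 .$$
Thus $\Pr[X>0]\ge1/2$. A $p$-random set stochastically dominates the union of $\tau$ independent $(p/\tau)$-random sets. ∎

Fix integers $K\ge2$ and $s,b\ge1$. For a large integer $P$, set
$$p=1/P,\qquad L=P^s,\qquad|\Omega|=P^K .$$
For an integer $1\le M\le|\Omega|$, define two independent random set systems.

- $G^+=a\times Y$, where $a$ is a uniform transversal and $Y$ is a uniform $M$-subset of $\Omega$.
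- $G^-$ is $p$-random.

Then $\mathrm{val}(G^+)=M$. In $G^-$, the count for each transversal is binomial with mean 1, so it reaches $j$ with probability at most $1/j!$. By a union bound, $\mathrm{val}(G^-)\le\log L$ with probability $1-o(1)$. Nevertheless, a small monotone circuit almost never ranks $G^+$ above $G^-$.

**Lemma 5.** *Let $f$ be a monotone circuit on the bits of a set system. Suppose it has $g$ gates, of which $g_*$ have paths from all $K$ lists. Then*
$$\Pr[f(G^+)>f(G^-)]\le\big(g_*L^{-K}+gL^{-b}+L^{-1}\big)\,M^{2bs}(\log L)^{O(1)},$$
*where the implied constant depends only on $K,s,b$.*

*Proof.* A *term* is a product $J\times Z$, where $J$ has at most one item per list and $Z\subseteq\Omega$. Its *shape* is $(|J|,|Z|)$. For the empty term we take $J=Z=\emptyset$. Intersections of terms are terms.

An *approximator* $A$ is a family of terms that includes the empty term, with a real label on each term. Its value $A(G)$ is the largest label of a term contained in $G$. If a term receives several labels, we keep the largest.

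Put $w=bs$, $\tau=\lceil\log^2L\rceil$ and $R=4Kw\tau/p$. We give each node an approximator with three properties:

- its terms have $|Z|\le w$;
- it has at most $R^{jm}$ terms of each shape $(j,m)$;
- it uses only lists that have paths to the node.

A constant is represented by the empty term. An input bit is represented by the empty term with label 0 and by its own singleton with label 1. For a gate $\varphi$ whose arguments have approximators $A$ and $A'$, we perform three operations.

*Combine.* For each term $J\times Z$ of $A$ with label $v$, and each term $J'\times Z'$ of $A'$ with label $v'$, form $(J\cup J')\times(Z\cup Z')$ with label $\varphi(v,v')$. Omit it if $J\cup J'$ has two items from one list. The resulting value is at most $\varphi(A(G),A'(G))$ on every $G$. Equality holds on $G^+$, since $G^+$ is itself a term.

*Pluck.* While some shape $(j,m)$ has more than $R^{jm}$ terms, apply Lemma 4 to these terms. This is allowed because $jm\le2Kw$. Replace the member of $\mathcal F$ with the smallest label by $T$, keeping that label.

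A replacement lowers no value. It changes the value on $G^-$ only if $G^-$ contains $T$ but no member of $\mathcal F$, which has probability at most $2^{-\tau}$. Each replacement lowers the total size of the terms, so there are only $L^{O(1)}$ replacements. For large $L$, their total failure probability is at most $L^{-b}$.

*Trim.* Delete the terms with $|Z|>w$. This raises no value, and it changes the value on $G^+$ only if $G^+$ contains a deleted term.

A given term of shape $(j,m)$ lies in $G^+$ with probability at most $L^{-j}(Mp^K)^m$. After plucking, the probability that some term of this shape lies in $G^+$ is therefore at most
$$R^{jm}L^{-j}(Mp^K)^m\le L^{-j}\,p^{(K-j)m}\,\Lambda,\qquad\Lambda=M^{2w}(\log L)^{O(1)}.\tag{3}$$
For $j<K$ and $m>w$, this is at most $p^w\Lambda=L^{-b}\Lambda$. For $j=K$ it is $L^{-K}\Lambda$, and such terms occur at only $g_*$ gates. The number of shapes is constant.

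Suppose that no plucking changes a value on $G^-$ and no trimming changes a value on $G^+$. By monotonicity and induction, the output approximator $A$ satisfies $f(G^+)\le A(G^+)$ and $A(G^-)\le f(G^-)$.

By (3), $G^+$ contains a nonempty term of $A$ with probability $O(\Lambda/L)$. If it contains none, then $A(G^+)$ is the label of the empty term, which is at most $A(G^-)$. Adding the failure probabilities proves the lemma. ∎

**Theorem 3.** *Let $\kappa>1$ and $c\ge1$. There is a constant $B=B(q,c)$ such that the following holds for every sufficiently small $\eta>0$. For infinitely many $N$, there is a template of $N$ tuples on which every monotone $N^\eta$-estimator of size at most $N^c$ has at least $N^{\kappa-B\sqrt\eta}$ online gates.*

*Proof.* Take a packing with $K=\kappa r>r$, and set
$$s=\lceil\eta^{-1/2}\rceil,\qquad b=\lceil c(r+1)\rceil+1,\qquad M=\lceil L^{(r+2)\eta}\rceil .$$
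For small $\eta$ we have $s\ge K$ and $M\le|\Omega|$. The template of Lemma 3 has
$$N\le nL^{r+K/s}\le nL^{r+1}.$$
Hence $M>N^\eta\log L$ for large $L$.

Compose the estimator with the conjunctions of Lemma 3, and call the result $f$. It has $O(L^{b-1})$ gates. Since $r<K$, only the online gates can have paths from all $K$ lists.

The estimator succeeds on both $I(G^+)$ and $I(G^-)$ with probability at least $1/3$. Therefore $\Pr[f(G^+)>f(G^-)]\ge1/3-o(1)$.

Average Lemma 5 over the circuits in the distribution. We have $M^{2bs}=L^{O(\sqrt\eta)}$, with a constant that depends only on $q$ and $c$. For small $\eta$, the last two summands in Lemma 5 thus contribute $o(1)$. So the number of online gates is at least $L^{K-O(\sqrt\eta)}$. The bound $N\le nL^{r+O(\sqrt\eta)}$ finishes the proof. ∎

Example 1 shows that the exponent must lose some amount that depends on $\eta$.

### 4.3. General Estimators and Unbiased Mechanisms

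The *$K$-OV problem* has $K$ lists of $L$ Boolean vectors. It asks whether some transversal has coordinatewise product zero. The $K$-OV conjecture says that no single exponent below $K$ is achievable in dimension $c\log L$ for every $c$, even with randomness. This conjecture was formerly derived from SETH. We know of no refutation, but we state our result as a reduction, which is valid in either case.

We use a protocol of Karthik, Laekhanukit and Manurangsi [17, Section 6], which extends that of Rubinstein [16]. For all $K\ge2$ and $a\ge1$, there is a constant $\ell$ and a polynomial-time protocol for $K$ players holding vectors of any large dimension $d$, with these properties:

- The referee receives at most $d/a$ advice bits.
- After $O(\log d)$ public coin tosses, each player sends the referee $\ell$ bits.
- If the product is zero, some advice makes the referee always accept.
- Otherwise, every advice is accepted with probability at most $1/2$.

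**Theorem 4.** *Suppose $q$ has a $(K,r)$-packing with $K\ge2$. Let $\sigma\ge1$, and suppose that for each $\eta>0$ some $N^\eta$-estimator runs in time $O(N^\sigma)$. Then for all $c,\gamma>0$, $K$-OV in dimension $c\log L$ can be solved in randomized time $O(L^{r\sigma+\gamma})$. In particular, the $K$-OV conjectures imply $\sigma\ge\kappa$.*

*Proof.* Fix $\theta>0$, and choose $a$ so that there are at most $L^\theta$ advice strings. Put $m=\lfloor\theta\log L/(1+K\ell)\rfloor$ and $M=2^m=L^{\Omega(1)}$. Draw coins for $M$ independent trials, each consisting of $m$ repetitions of the protocol.

Build one set system for each advice string. An element of $\Omega$ names a trial, together with messages from all players that make the referee accept all $m$ repetitions. Thus $|\Omega|\le L^\theta$. Pair a vector with an element when its player would send the listed messages.

The count of a transversal is its number of accepted trials. For an orthogonal transversal, this is $M$ under some advice. For any other transversal it is binomial with mean at most 1. With high probability, all counts of the latter kind are at most $\log L$.

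Apply Lemma 3. For small enough $\eta$, an $N^\eta$-estimator distinguishes the two cases. Repeating it to reduce the failure probability, we use total time $\tilde O(L^{\theta+(r+\theta)\sigma})$. Take $\theta$ small. ∎

One might hope to add noise of the right size without ever estimating that size. For unbiased mechanisms this does not help.

**Theorem 5.** *There is a constant $c_0=c_0(q,\epsilon)>0$ with the following property. Let $\mathcal A$ be unbiased and $(\epsilon,\delta)$-DP. Suppose its root mean square error is at most $\alpha\Delta(J)$ on every $J$ within distance $n$ of $I$, where $\alpha\ge1$ and $\delta\le c_0/\alpha^2$. Then $O(\alpha^2)$ runs of $\mathcal A$ on $I$ give an $O(\alpha)$-estimate of $\Delta(I)$.*

*Proof.* Write $\Delta=\Delta(I)$, and take $J$ from Lemma 1. Let $X,X'$ be runs on $I$ and let $Y$ be a run on $J$, all independent. Put $Z=|Y-X'|$.

Unbiasedness gives $\mathbb EZ\ge\Delta/2$. Since $V$ is smooth, both $\Delta(J)$ and $|q(J)-q(I)|$ are $O(\Delta)$. So $\mathbb EZ^2\le c_1\alpha^2\Delta^2$ for a constant $c_1$. Group privacy gives
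$$\Pr[Z>u]\le e^{n\epsilon}\Pr[|X-X'|>u]+ne^{n\epsilon}\delta .$$
Integrate over $0\le u\le u_0=8c_1\alpha^2\Delta$. The left side becomes at least $\mathbb EZ-\mathbb EZ^2/u_0\ge3\Delta/8$. For small $c_0$, it follows that
$$\mathbb E|X-X'|\ge e^{-n\epsilon}\Delta/4 .$$
Also $\mathbb E(X-X')^2\le2\alpha^2\Delta^2$. By Chebyshev's inequality, the average of $O(\alpha^2)$ copies of $|X-X'|$ is within a factor 2 of its mean with probability at least $2/3$. Multiply this average by $8e^{n\epsilon}$. ∎

For $\alpha=N^\eta$ the overhead is $O(N^{2\eta})$. Theorem 4 and part (c) below therefore also apply to unbiased $\epsilon$-DP mechanisms with error $N^\eta\cdot RS$.

### 4.4. Estimation in Near-Linear Time

Let $H_D$ be the Boolean join that has one table on $\partial C$ for each region $C$ of $D$. Call $q$ *shallow* if $\kappa=1$ and every $H_D$ is acyclic.

For $k\ge3$, the Loomis–Whitney query $LW_k$ has $k$ attributes and tables $Q_1,\dots,Q_k$, where $Q_j$ omits attribute $j$. It asks whether their join is nonempty. Thus $LW_3$ is triangle detection.

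**Theorem 6.**

*(a) If $q$ is shallow, then $V$ has monotone circuits of size $O(N)$. An unbiased $\epsilon$-DP mechanism with error $O(RS)$ runs in time $\tilde O(N)$.*

*(b) If $q$ is not shallow, there are $\eta,\gamma>0$ such that monotone $N^\eta$-estimators need size $N^{1+\gamma}$ on some arbitrarily large templates.*

*(c) Suppose $q$ is not shallow but has $N^\eta$-estimators with time $O(N^{1+\gamma})$ for all $\eta,\gamma>0$. Then 2-OV in every logarithmic dimension, or some $LW_k$, has randomized algorithms with exponents arbitrarily close to 1.*

*Proof.* **Part (a).** We show by induction on $|C|$ that $E(C)$ is acyclic. Since $\rho(C)\le1$, some $e\in E(C)$ contains $\partial C$. The components $C_j$ of $C\setminus\mathbf x_e$ are smaller regions, namely regions of $D\cup\{e\}$, and $\partial C_j\subseteq\mathbf x_e$.

By induction, each $E(C_j)$ has a join tree. Attach this tree to $e$ at a relation containing $\partial C_j$. All other relations of $E(C)$ lie inside $\mathbf x_e$ and can be attached to $e$ directly. This gives a join tree for $E(C)$.

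For closed $D$, take a join tree of $H_D$ and replace each node $\partial C$ by the tree for $E(C)$, attached at $e$. The result is a join tree of the residual query. Theorem 1 and Lemma 1 now give (a).

**An embedding.** Suppose that some $H_D$ is cyclic. We may take $D$ closed. By Brault-Baron's theorem [13], there is a set $X$ of at least three attributes with the following property. The maximal intersections of the tables with $X$ are either all $(|X|-1)$-subsets of $X$, or the edges of a cycle through $X$.

In the first case, identify $X$ with the attributes of $LW_{|X|}$. In the second case, use $LW_3$: two consecutive cycle vertices carry two of its attributes, and all other cycle vertices carry the third. Attributes outside $X$ carry a dummy value.

No table sees all the $LW$ attributes. Fill each table by projecting some $Q_j$ that contains the attributes it sees. Every $Q_j$ is used in full by some table. Hence the resulting tables $Q_C$ have a nonempty join exactly when the $LW$ instance does.

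Now leave the relations in $D$ empty. For each $t\in Q_C$ and $z\in[M]$, give each relation of $E(C)$ the tuple that agrees with $t$ on $\partial C$ and has value $(t,z)$ on $C$. Then $h_C=M\cdot\mathbf 1_{Q_C}$. By Lemma 2, $\Delta=M^\nu$ if the join is nonempty, and $\Delta\le M^{\nu-1}$ otherwise. The reduction is monotone and multiplies the size by $O(M)$.

**Part (b).** If $\kappa>1$, use Theorem 3. Otherwise some $H_D$ is cyclic. We adapt the clique argument of [21,22] to $LW_k$ with $L$ values per attribute.

A positive test consists of the $k$ projections of one uniform transversal. For a negative test, color all values uniformly with $k-1$ colors, and include every tuple whose values have distinct colors. The join is nonempty on positive tests and empty on negative ones.

Repeat the proof of Lemma 5, taking as terms the partial transversals of size at most $k-1$. A term holds on a positive test if it lies in the transversal. It holds on a negative test if its colors are distinct.

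Pluck ordinary sunflowers with $\lceil\log^2L\rceil$ petals. Given any coloring in which the core holds, the members hold independently, each with probability at least $k^{-k}$. So a plucking fails with superpolynomially small probability. By the Erdős–Rado sunflower lemma, each approximator retains only $(\log L)^{O(1)}$ terms.

Combining two approximators then creates at most $(\log L)^{O(1)}$ unions of size $k$. Delete these before plucking. Each holds on a positive test with probability $L^{-k}$. A nonempty term at the output holds on a positive test with probability at most $1/L$.

Hence a circuit of size $g$ ranks the positive test strictly higher with probability at most $(gL^{-k}+L^{-1})(\log L)^{O(1)}$. Apply the embedding with $M=\lceil\sqrt L\rceil$, so that $N=O(L^{k-1/2})$. An $N^{1/(2k)}$-estimator separates the tests with probability at least $1/3$. It therefore needs $L^{k-o(1)}$ gates, which proves (b).

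**Part (c).** If some $H_D$ is cyclic, use the embedding with $M$ an arbitrarily small power of the input size.

Otherwise $\kappa>1$. Choose a region $C$ with $\rho(C)>1$, and a minimal $X\subseteq\partial C$ that is contained in no relation of $E(C)$. If $|X|=2$, this gives a $(2,1)$-packing, and Theorem 4 applies.

If $|X|=k\ge3$, every $(k-1)$-subset of $X$ lies in a relation of $E(C)$. Fill the relations of $E(C)$ with projections of the $LW_k$ tables on $X$, a common value $z\in[M]$ on $C$, and dummy values elsewhere. Leave all other relations empty. By Lemma 2, $\Delta=M$ if the $LW_k$ join is nonempty, and $\Delta=1$ otherwise. Again take $M$ to be a small power of the input size. ∎

Part (c) yields hardness under a much weaker assumption than the usual conjectures. It needs only that these problems have no almost-linear algorithms.

## 5. Application to Common Queries

The table compares the cost of counting with the optimal exponent for monotone estimation as $\eta\to0$. The lower bounds come from Theorem 3. The upper bounds come from Theorem 1, except for cliques. There each $D$ has at most one region, so the first step of Theorem 2, which is monotone, suffices.

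| Query | Time for the count | Exponent for the sensitivity |
|---|---|---|
| Chain of at most three relations | $\tilde O(N)$ | at most 1 |
| Star $F(Z_1,\dots,Z_k)\Join_iR_i(Z_i,X_i)$ | $\tilde O(N)$ | at most 1 |
| Chain of at least four relations | $\tilde O(N)$ | 2 |
| Snowflake: the star joined with all $S_i(X_i,Y_i)$, $k\ge2$ | $\tilde O(N)$ | $k$ |
| Triangle | $\tilde O(N^{3/2})$ | 2 |
| $k$-clique, $k\ge3$ | $\tilde O(N^{k/2})$ | $k-1$ |

For a long chain, the width is attained by removing the two end relations. For a snowflake, remove all the $S_i$. For a clique, remove all relations that avoid one fixed attribute. The snowflake shows that the exponent for estimation can be arbitrarily large while the count stays near-linear.

The condition $\kappa=1$ does not by itself make a query shallow. The acyclic query
$$R_0(A,B,C)\Join R_1(A,B,X)\Join R_2(B,C,Y)\Join R_3(A,C,Z)$$
has $\kappa=1$, but removing $R_0$ makes $H_D$ a triangle.

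## 6. Conclusion

When all residual queries are acyclic and $\kappa>1$, monotone estimation with subpolynomial error has the same exponent as exact computation. Among all self-join-free joins, exactly the shallow ones have near-linear monotone estimators. For general algorithms and unbiased mechanisms, the corresponding hardness is conditional. Under the $K$-OV conjectures, the exponent for every join of binary relations with $\kappa>1$ lies between $\kappa$ and $\omega\kappa/2$.

These are worst-case results, so they are consistent with the speedups measured in [1]. They do not cover self-joins, public relations, key constraints or biased mechanisms. The exact exponent for arbitrary cyclic residual queries remains open.

## References

[1] M. Zhang, X. Liu, L. Yin, Sensitivity estimation for differentially private query processing, arXiv:2304.09546.

[2] K. Nissim, S. Raskhodnikova, A. Smith, Smooth sensitivity and sampling in private data analysis, STOC 2007.

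[3] N. Johnson, J. Near, D. Song, Towards practical differential privacy for SQL queries, PVLDB 11, 2018.

[4] W. Dong, K. Yi, Residual sensitivity for differentially private multi-way joins, SIGMOD 2021.

[5] W. Dong, K. Yi, A nearly instance-optimal differentially private mechanism for conjunctive queries, PODS 2022.

[6] Y. Tao, X. He, A. Machanavajjhala, S. Roy, Computing local sensitivities of counting queries with joins, SIGMOD 2020.

[7] D. Nguyen, M. Halappanavar, V. Srinivasan, A. Vullikanti, Faster approximate subgraph counts with privacy, NeurIPS 2023.

[8] W. Dong, J. Fang, K. Yi, Y. Tao, A. Machanavajjhala, R2T: Instance-optimal truncation for differentially private query evaluation with foreign keys, SIGMOD 2022.

[9] G. Kamath, A. Mouzakis, M. Regehr, V. Singhal, T. Steinke, J. Ullman, A bias-accuracy-privacy trilemma for statistical estimation, arXiv:2301.13334.

[10] A. Durand, S. Mengel, Structural tractability of counting of solutions to conjunctive queries, ICDT 2013.

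[11] K. Bringmann, N. Carmeli, S. Mengel, Tight fine-grained bounds for direct access on join queries, arXiv:2201.02401.

[12] M. Yannakakis, Algorithms for acyclic database schemes, VLDB 1981.

[13] J. Brault-Baron, PhD thesis, Université de Caen, 2013. See Theorem 3.6 in S. Mengel, Lower bounds for conjunctive query evaluation, arXiv:2506.17702.

[14] F. Dorn, Dynamic programming and fast matrix multiplication, ESA 2006.

[15] A. Abboud, A. Rubinstein, R. Williams, Distributed PCP theorems for hardness of approximation in P, FOCS 2017.

[16] A. Rubinstein, Hardness of approximate nearest neighbor search, STOC 2018.

[17] Karthik C. S., B. Laekhanukit, P. Manurangsi, On the parameterized complexity of approximating dominating set, arXiv:1711.11029.

[18] K. Bringmann, A. Cassis, N. Fischer, M. Künnemann, A structural investigation of the approximability of polynomial-time problems, ICALP 2022.

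[19] Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations, arXiv:2612.27091.

[20] A. Razborov, Lower bounds on the monotone complexity of some Boolean functions, Doklady Akademii Nauk SSSR 281, 1985.

[21] N. Alon, R. Boppana, The monotone circuit complexity of Boolean functions, Combinatorica 7, 1987.

[22] P. Pudlák, Lower bounds for resolution and cutting plane proofs and monotone computations, Journal of Symbolic Logic 62, 1997.

[23] B. Rossman, The monotone complexity of k-clique on random graphs, SIAM Journal on Computing 43, 2014.

[24] J. Błasiok, L. Meierhöfer, Hardness of clique approximation for monotone circuits, CCC 2025.

[25] T. Choudhury, N. Limaye, K. Sreenivasaiah, S. Srinivasan, New and improved concrete lower bounds for orthogonal vectors, preprint.

[26] A. Z. Fan, P. Koutris, H. Zhao, Tight bounds of circuits for sum-product queries, PODS 2024.
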